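# On the Failure of Cavity Approximations at the Ising Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cavity Approximation CA[$k$] corrects Belief Propagation (BP) by estimating cavity correlations recursively, with clamped spins. Rizzo, Wemmenhove and Kappen expected its precision to increase with $k$ whenever BP converges and is accurate. We disprove this for the Ising ferromagnet on a random graph of connectivity three, at the critical temperature and in a field $h/N$ with $h\to\infty$, $h=N^{o(1)}$. There BP converges from every initial condition, and its mean magnetization error is $N^{-1/3+o(1)}$. For each fixed $k$, the error of the untruncated CA[$k$] is $N^{-1/3^{k+1}+o(1)}$, so each order takes the cube root of the previous error. With the truncation proposed for practical use, the error is $N^{-2/3^k+o(1)}$ for $k\ge2$. In both versions the link energies are polynomially worse than those of BP for every $k\ge1$. The results hold with high probability, for all solutions of the cavity equations in the physical range.

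## I. Introduction

The Bethe approximation, which BP computes on a given sample [1], treats the neighbors of a site as independent once that site is removed. Montanari and Rizzo [2] restored the neglected correlations by a recursion. Rizzo, Wemmenhove and Kappen [3] reformulated it in terms of clamped variables, obtaining a sequence CA[$k$] of cost $N^{k+1}$, with CA[0] equal to BP. After experiments on random graphs of connectivity three they stated two expectations:

* *a)* the precision increases with $k$ whenever BP converges and gives good estimates;
* *b)* on random graphs the error is $O(N^{-(k+1)})$.

They also saw that the corrections do not help close to the ferromagnetic transition, where their updates stopped converging. They left open whether the updates could be improved.

In this paper we determine what the hierarchy returns at the transition, at every fixed order. We take their ferromagnet at $\beta=\beta_c$, in a field $H=h/N$ with $h\to\infty$ and $h=N^{o(1)}$, for example $h=\ln N$. BP converges and its error vanishes as a power of $N$, so the hypothesis of *a)* holds. Up to factors $N^{o(1)}$, the errors are as follows.

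| algorithm | magnetization (mean) | link energy (almost all links) |
|---|---|---|
| BP | $N^{-1/3}$ | at most $N^{-1/2}$ |
| full CA[$k$], $k\ge1$ | $N^{-1/3^{k+1}}$ | $N^{-2/3^{k+1}}$ |
| truncated CA[1] | at most $N^{-1/2}$ | $N^{-1/3}$ |
| truncated CA[$k$], $k\ge2$ | $N^{-2/3^{k}}$ | $N^{-4/3^{k}}$ |

"Full" is the scheme of Sec. III of [3], and "truncated" is that of its Sec. IV.

The mechanism is simple. For small uniform messages $m$ and cavity cumulants $C_2,C_3$, the critical equations reduce to
$$m^3+3C_2m+C_3=4H. \tag{1}$$
Clamping a spin shifts $h$ by a constant, so the estimate of $C_3$ equals the previous $m$ up to a constant and a power of $h$. This is far larger than $H$, and the next order returns $m\simeq-C_3^{1/3}$. We prove that this picture survives the short loops of the graph and the large local effects of clamping.

## II. The Cavity Approximation at connectivity three

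### A. Equations

Let $G$ be a uniformly random simple 3-regular graph on $N$ vertices, and let
$$P(\sigma)\propto\exp\Big(\beta\sum_{ij\in G}\sigma_i\sigma_j+H\sum_i\sigma_i\Big),\qquad t=\tanh\beta=\tfrac12,\qquad\tau=\tanh H.$$

A *system* is a set $D$ of $O(1)$ vertices with fixed values $\sigma_j\in\{-1,0,1\}$. A vertex with value $0$ is *removed*, a vertex with value $\pm1$ is *clamped*, and all other vertices are *free*. We write $q$ for the sum of the clamped spins.

In the absence of $i$, its neighbors have means $M^{(i)}_j$, pair cumulants $C^{(i)}_{jl}$ and third cumulant $C_3^{(i)}$. For $j\in D$ we set $M_j^{(i)}=\sigma_j$, and cumulants involving $j$ vanish. For adjacent free vertices $i,j$, write $\partial j\setminus i=\{a,b\}$ and $\partial i\setminus j=\{l,l'\}$. The cavity equations, Eq. (A1) of [3], are
$$M_j^{(i)}=\frac{\tau K_{ji}+U_{ji}}{K_{ji}+\tau U_{ji}}-\frac{L_{ji}}{K_{ij}+\tau U_{ij}}, \tag{2}$$
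where
$$U_{ji}=t\big(M_a^{(j)}+M_b^{(j)}\big),\qquad K_{ji}=1+t^2\big(M_a^{(j)}M_b^{(j)}+C_{ab}^{(j)}\big),$$
$$L_{ji}=t^2\big(C_3^{(i)}+C_{jl}^{(i)}M_{l'}^{(i)}+C_{jl'}^{(i)}M_l^{(i)}\big)+\tau t\big(C_{jl}^{(i)}+C_{jl'}^{(i)}\big).$$

The magnetization $M(i)$ and the link energies at $i$ are read from
$$P(\sigma_i,\sigma_{\partial i})\propto(1+\tau\sigma_i)\,P^{(i)}(\sigma_{\partial i})\prod_{j\in\partial i}(1+t\sigma_i\sigma_j), \tag{3}$$
where $P^{(i)}$ is the signed measure with these means and cumulants.

### B. The recursion

BP sets all cumulants to zero. At order $k\ge1$, a *call* at a free vertex $i$ does three things. It removes $i$, clamps zero, one or two of its free neighbors, and outputs the CA[$k-1$] magnetization of another free neighbor.

The **full** scheme orders the free neighbors of $i$ and builds their joint law from calls by the chain rule. It inserts the cumulants of this law in (2).

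The **truncated** scheme discards cumulants of more than $k+1$ spins, which at connectivity three acts only at $k=1$. There $C_3^{(i)}=0$, and the pair formula of [3] gives
$$C_{jl}^{(i)}=\tfrac12(1+M_j)(M_l^+-M_l)+\tfrac12(1-M_j)(M_l-M_l^-). \tag{4}$$
Here $M_j,M_l$ are BP outputs with $i$ removed, and $M_l^\pm$ are the outputs when $j$ is also clamped to $\pm1$. For $k\ge2$ the truncated scheme applies the chain rule to truncated CA[$k-1$].

To make the recursion always defined, we clip the right side of (2), and $M(i)$, to $[-1,1]$. The denominators in (2) and (3) are at least $1/3$ for large $N$. For the chain rule this holds because each covariance is at least $-1$ and their sum is at least $-3/2$. For (4) it holds because the cumulants are nonnegative, as shown after Lemma 1. By Brouwer's theorem the clipped equations have a solution. Every solution of (2) in $[-1,1]$ is one of them.

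**We allow any solution and any ordering of neighbors, chosen afresh in every call.**

Throughout, $A\lesssim B$ means $A=O(B)$, and $c>0$ is a constant that may decrease from line to line. Constants may depend on $k$ and on the bound on $|D|$.

## III. Stability of the critical equations

### A. The graph

Set
$$\ell=\lfloor\tfrac1{60}\log_2N\rfloor,\qquad R=8\ell,\qquad T=\lceil\ln^3N\rceil,\qquad\xi=T2^{-\ell}.$$

For a vector $x$ on the $3N$ directed edges, let $\bar x$ be its mean and $\|x\|$ the mean of $|x|$. The edge $j\to i$ has *tail* $j$. Define
$$(Bx)_{j\to i}=\tfrac12(x_{a\to j}+x_{b\to j}).$$
The matrix $B$ is doubly stochastic. It is the transition matrix of the non-backtracking walk $i,j,\dots$, and all walks below are of this kind.

Let $\gamma_i$ be the probability that a walk from $i$ visits $\{i\}\cup\partial i$ at some time between $2$ and $T+1$. Call $G$ *good* if the following hold.

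* **(G1)** All entries of $B^T$ are within $N^{-3}$ of $1/(3N)$.
* **(G2)** Every ball of radius $R$ contains at most one cycle.
* **(G3)** For $n\in\{\ell,R\}$, at most $T4^n$ balls of radius $n$ are not trees. Moreover $\sum_i\gamma_i\le T^3$.

The graph is good with probability tending to one. Lubetzky and Sly [4] prove that, with high probability, the non-backtracking walk has worst-case mixing time $O(\log N)$ and every ball of radius $\lfloor\frac15\log_2N\rfloor$ contains at most one cycle. This gives (G2), and gives (G1) by submultiplicativity of the distance to equilibrium.

Property (G3) follows from Markov's inequality and the usual *exposure bound*. Reveal $n$ edges or uniform vertices one at a time in the pairing model. The probability that one of them lands on an already touched vertex is $O(n^2/N)$. Conditioning on a simple graph costs only a constant factor.

In a graph with at most one cycle, at most two walks of a given length join two given directed edges. So by (G2) the entries of $B^n$ are at most $2^{1-\min(n,R)}$. For a vertex set $U$ and $n\le R$, it follows that
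$$\text{the expected number of visits to }U\text{ at times in }[n,T+1]\text{ is }\lesssim T|U|2^{-n}. \tag{5}$$

From now on $G$ is good.

### B. A comparison lemma

Put $x_{j\to i}=2\operatorname{artanh}(M_j^{(i)}/2)$ and
$$\psi(y)=2\operatorname{artanh}(\tfrac12\tanh y)=y-\tfrac14y^3+O(y^5).$$
The BP map of a system is
$$F(x)_e=\begin{cases}\psi(H+(Bx)_e)&\text{if the tail of }e\text{ is free},\\ \sigma_j\ln3&\text{if the tail is }j\in D.\end{cases}$$
On edges from a free vertex into $D$, which influence nothing, we set $x_e=F(x)_e$. The *residual* of a vector $x$ is $r=x-F(x)$.

**Lemma 1.** *Let $x,x'$ have entries in $[-2,2]$ and residuals $r,r'$. Put $d=x-x'$ and $u=r-r'$, and choose $s_e=\pm1$ with $s_ed_e=|d_e|$. Then:*

* *(a) $\|Bd\|^3\lesssim\overline{su}$. In particular $\overline{su}\ge0$ and $\|d\|\lesssim\|u\|^{1/3}$.*
* *(b) $\|d-\bar d\|\le2T\|u\|+O(N^{-2})$.*
* *(c) $|d_e|\le2\|d\|+\mathbf E\sum_n|u_{e_n}|$. Here $e_0=e,e_1,\dots$ is the walk, and the sum runs over $n<T$, up to and including the first edge with tail in $D$.*

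*Proof.* We have $0<\psi'(y)\le1-\frac34\tanh^2y$. Taking difference quotients gives
$$d_e=\theta_e(Bd)_e+u_e,\qquad0\le\theta_e\le1-c(Bd)_e^2,$$
with $\theta_e=0$ if the tail is in $D$. Multiply by $s_e$, average, and use $\|Bd\|\le\|d\|$. This gives
$$\|(1-\theta)Bd\|\le\overline{su}.$$
Jensen's inequality and $\|d\|\le\|Bd\|+\|u\|$ now give (a).

It also follows that $\|d-Bd\|\le2\|u\|$. Telescoping over $T$ steps and using (G1) gives (b). For (c), iterate $|d_e|\le\theta_e(B|d|)_e+|u_e|$ for $T$ steps and use (G1). ∎

By (a), BP has a unique fixed point in every system. The map $F$ is monotone, so its iterates converge to this point from any initial condition. Monotonicity also gives $M_l^-\le M_l\le M_l^+$ in (4), so those cumulants are nonnegative.

### C. Residuals of the cavity equations

Let $x$ be a solution at order $k$. Its residual vanishes on edges that touch $D$. At a free vertex $i$ define:

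* $X_i$, the largest $|x_e|$ on edges entering $i$;
* $\kappa_i$, the largest modulus of a pair cumulant;
* $Y_i$, the largest modulus of an output of a call at $i$;
* $\epsilon_i=|C_3^{(i)}|+\kappa_i(X_i+H)$.

Every moment in the chain rule is $O(Y_i)$, and so is (4). Hence all cumulants at $i$, and $\epsilon_i$, are $O(Y_i)$. At order zero $\epsilon_i=0$.

Expanding (2) and (3) in the cumulants gives
$$|r_{j\to i}|\lesssim\epsilon_i+\epsilon_j,\qquad M(i)=\tanh\Big(H+\tfrac12\sum_{j\in\partial i}x_{j\to i}\Big)+O(\epsilon_i). \tag{6}$$
More precisely, with $X=X_i+X_j$ and $Y=Y_i+Y_j$,
$$r_{j\to i}=-\tfrac14C_3^{(i)}+O\big(Y(X+Y+H)\big). \tag{7}$$
Clipping preserves (6) because it is 1-Lipschitz. It preserves (7) because it acts only when $X+Y$ is bounded away from zero.

## IV. Following the recursion

We do not control every call. We control the average along a random path through the recursion.

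A *probe* is a system together with a free vertex $v$. It is produced from the empty system by a bounded number of moves, starting with a jump. There are three kinds of move.

1. **Jump:** $v$ becomes a uniformly random vertex.
2. **Walk:** $v$ follows a random walk for a prescribed number of steps, at most $T+1$.
3. **Call:** one of the possible calls at $v$ is chosen uniformly, and $v$ becomes the vertex whose magnetization is read.

The probe is discarded if $v$ enters $D$ or no call is possible. It is *uniform* if it consists of one or more repetitions of (jump, call).

The symbol $\mathbb E$ averages over $G$ and the probe. It includes the indicator that $G$ is good and the probe is not discarded. Inside $\mathbb E$, a quantity that depends on the choices of Sec. II B stands for its supremum over those choices. All bounds are uniform over probes with a given number of moves.

**Lemma 2.** *Outside an event of probability $N^{-1+o(1)}$, no walk of a probe runs into a clamped vertex. Outside such an event, a walk appended to a uniform probe, whose first step avoids the last removed vertex, does not meet $D$. For every probe, $\mathbb E\gamma_v\le N^{-1+o(1)}$.*

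*Proof.* Reveal all edges at the visited vertices as they are reached. By the exposure bound, except with probability $O(T^2/N)$, every new edge and every jump leads to an untouched vertex. The revealed graph is then a forest.

Delete the removed vertices from this forest. The component of $v$ never contains a clamped vertex. Indeed, a jump starts a new component, and a call separates the vertex that is read from the vertices it clamps.

The second claim holds because a walk in a forest cannot turn back. The third follows in the same way, after revealing one more walk. ∎

For a given probe, let $\epsilon^*$ be the largest value of $\mathbb E\epsilon_v$ obtained by appending one walk, possibly of length zero. Apply Lemma 1(c) with $x'=0$. The residual of $x'$ is $O(H)$ at free tails, zero at removed tails, and $O(1)$ at clamped tails. With (6) and Lemma 2 this gives
$$\mathbb E\big(X_v+|M(v)|\big)\lesssim\mathbb E\|x\|+T\epsilon^*+N^{-1+o(1)}. \tag{8}$$

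Next take a uniform probe and a constant vector $x'=m=m(q)$ with $|m|\le1$. Its residual is $O(H+|m|^3)$ at free tails and $O(1)$ elsewhere. One neighbor of $v$ is removed, so the same argument gives
$$\mathbb E|M(v)-m|\lesssim\mathbb E\|x-m\|+T\epsilon^*+T\max_q|m|^3+N^{-1+o(1)}. \tag{9}$$

Define $\rho_0=N^{-1/3}$. For $k\ge1$ put $\rho_k=N^{-1/3^{k+1}}$ in the full scheme and $\rho_k=N^{-1/3^k}$ in the truncated scheme.

**Lemma 3.** *At order $k$, every probe satisfies*
$$\mathbb E\big(\|x\|+X_v+|M(v)|\big)\le\rho_kN^{o(1)}.$$
*For $k\ge1$ it also satisfies $\mathbb E\epsilon_v\le\rho_{k-1}N^{o(1)}$.*

*Proof.* Lemma 1(a) with $x'=0$ gives $\|x\|\lesssim(\|r\|+H)^{1/3}$. Together with (8) this settles $k=0$.

Let $k\ge1$. Appending a call and using $\epsilon_v\lesssim Y_v$ gives the bound on $\mathbb E\epsilon_v$ by induction. Appending a jump first gives $\mathbb E\|r\|\le\rho_{k-1}N^{o(1)}$. By Jensen's inequality, $\mathbb E\|x\|\le\rho_{k-1}^{1/3}N^{o(1)}$.

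This is the required bound, except for truncated CA[1]. In that case Lemma A(ii) of the Appendix gives $\|x\|\le N^{-1/3+o(1)}$. Now apply (8). ∎

## V. Estimating the cavity distribution

### A. The effect of a clamped spin

Call a system *generic* if the balls of radius $R$ around its removed vertices are disjoint trees, and each clamped vertex is adjacent to a removed one. By (G3), a uniform probe produces a non-generic system with probability at most
$$O(T4^R/N)=N^{-11/15+o(1)}. \tag{10}$$

The next lemma shows that, in a generic system, the clamped spins act as an extra uniform field $2q/(3N)$.

**Lemma 4.** *For a generic system and $|m|\le N^{-1/4}$, there is a vector $x'$ with entries in $[-2,2]$ such that*
$$\|x'-m\|\lesssim\frac TN,\qquad\Big\|r'-\Big(\frac{m^3}4-H-\frac{2q}{3N}\Big)\Big\|\lesssim\frac{T\xi}N.$$

*Proof.* Let $\nu_n=2\operatorname{artanh}2^{-n-1}$. Then
$$\nu_0=\ln3,\qquad\psi(\nu_n/2)=\nu_{n+1},\qquad2^n\nu_n=1+O(4^{-n}).$$
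For a clamped vertex $j$, let $f_j$ be the indicator of the two edges from $j$ to its free neighbors. Set
$$x'=m+w,\qquad w=\sum_j\sigma_j\sum_{n<T}2^n\nu_nB^nf_j.$$
On edges with both ends in $D$, which influence nothing, give $x'$ its prescribed value instead. The first bound is immediate.

Split $w=w_{\rm in}+w_{\rm out}$ according to $n<\ell$ or $n\ge\ell$. Split $Bw=y+y'$ in the same way, according to the power of $B$. By (5), both $w_{\rm out}$ and $y'$ are $O(\xi)$ entrywise.

For $n<\ell$, the vectors $B^nf_j$ have disjoint supports, on which they equal $2^{-n}$. Hence $w_{\rm in}=\psi(y)$ at every free tail. By (G1) and the estimate for $2^n\nu_n$,
$$\Big\|y'-w_{\rm out}-\frac{2q}{3N}\Big\|\lesssim\frac{4^{-\ell}}N.$$

Since $H+m$ and $y'$ are $O(\xi)$,
$$\psi(H+m+y+y')=\psi(y)+\psi(H+m)+y'+O\big(\xi(|y|+|y'|)\big).$$
The last term has norm $O(T\xi/N)$. Also $m-\psi(H+m)=m^3/4-H+O(N^{-5/4})$. Finally, the residual is $O(\xi)$ on the $O(1)$ edges with tail in $D$. These estimates give the second bound. ∎

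### B. The recursion for the messages

Using real cube roots, define
$$m_0(q)=\Big(\frac{4(h+2q/3)}N\Big)^{1/3},\qquad m_{k+1}(q)^3=-\frac{m_k(q+2)-2m_k(q)+m_k(q-2)}4. \tag{11}$$
In the truncated scheme, the step from $0$ to $1$ is replaced by
$$m_1(q)=\frac{H+2q/(3N)}{\lambda(q)},\qquad\lambda(q)=\tfrac38\big[m_0(q+1)-m_0(q-1)\big]. \tag{12}$$

For bounded $q$ we claim that
$$m_k(q)=(1+o(1))\,A_k\,h^{p_k}\mu_k,\qquad A_k\neq0, \tag{13}$$
with the following values.

| scheme | $\mu_k$ | $p_k$ | initial constant |
|---|---|---|---|
| full, $k\ge0$ | $N^{-1/3^{k+1}}$ | $-1+4/3^{k+1}$ | $A_0=4^{1/3}$ |
| truncated, $k\ge1$ | $N^{-2/3^k}$ | $-1+8/3^k$ | $A_1=6\cdot4^{-1/3}$ |

The remaining constants obey $A_{k+1}^3=-\frac49p_k(p_k-1)A_k$.

To prove (13), write $m_k=A_kh^{p_k}\mu_k\,\Phi_k(q/h,1/h)$. We show inductively that $\Phi_k$ is analytic near $(0,0)$, with $\Phi_k(y,0)=(1+2y/3)^{p_k}$. This holds for $m_0$ and for (12).

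The second difference of $\Phi_k$ in (11), multiplied by $h^2/4$, is again analytic. At $1/h=0$ it equals
$$\tfrac49p_k(p_k-1)(1+2y/3)^{p_k-2}.$$
This is nonzero at $y=0$ because $p_k\notin\{0,1\}$. Its real cube root is therefore analytic, and $p_{k+1}=(p_k-2)/3$. This proves (13).

In both schemes $A_k$ has sign $(-1)^{k+1}$ for $k\ge1$.

**Proposition 5.** *At order $k$, for the empty system and for the system of any uniform probe,*
$$\mathbb E\|x-m_k(q)\|\le N^{-c}\mu_k. \tag{14}$$
*For every uniform probe,*
$$\mathbb E|M(v)-m_k(q)|\le N^{-c}\mu_k. \tag{15}$$

*Proof.* **Order zero.** In a generic system, take $m=m_0(q)$ in Lemma 4. Lemma 1(a) gives the deterministic bound
$$\|x-m_0(q)\|\lesssim(T\xi/N)^{1/3}+T/N\le N^{-1/3-c}. \tag{16}$$
With (10) this proves (14). Then (9) proves (15).

**Truncated order one.** Lemma A(iii) and (10) give (14), since $11/15>2/3$.

By Lemma A(i), $\epsilon_v\lesssim N^{-1/3}(X_v+H)+\gamma_v$. Lemmas 2 and 3 then give $\mathbb E\epsilon_v\le N^{-2/3+o(1)}$ for every probe. Insert this and (14) in (8). At the end of any walk appended to a uniform probe, we get $\mathbb EX_v\le N^{-2/3+o(1)}$. Using Lemma A(i) once more gives $\epsilon^*\le N^{-1+o(1)}$. Now (9) proves (15).

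**The chain-rule step from $k$ to $k+1$.** Put $m=m_{k+1}(q)$ and $\tilde\mu=\max_{|q'-q|\le2}|m_k(q')|$, so that $\tilde\mu=\mu_kN^{o(1)}$.

Let $i$ be free with three free neighbors. Let $Z_i$ be the largest value of $|\text{output}-m_k(q')|$ over the calls at $i$, where $q'$ is the sum of the clamped spins in that call. Then $Y_i\le\tilde\mu+Z_i$. Appending a jump and a call, the induction hypothesis shows that the average of $Z_i$ over $i$ has expectation at most $N^{-c}\mu_k$.

In the chain rule, the first two spins take each pair of values $\sigma,\sigma'$ with probability $\frac14+O(Y_i)$. Let $M^{\sigma\sigma'}$ be the output for the third spin. Products of lower moments are $O(Y_i^2)$, so (11) gives
$$C_3^{(i)}=\tfrac14\sum_{\sigma,\sigma'}\sigma\sigma'M^{\sigma\sigma'}+O(Y_i^2)=-m^3+O(Z_i+\tilde\mu^2).$$

The constant vector $m$ has residual $m^3/4+O(H+|m|^5)$ at free tails. Compare it with $x$, using (7). Except on $O(1)$ edges,
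$$|u_{j\to i}|\lesssim Z_i+Z_j+\tilde\mu(X_i+X_j+\tilde\mu)+H+|m|^5.$$
Lemma 3 and $\mu_k\ge N^{-2/3}$ give $\mathbb E\|u\|\le N^{-c}\mu_k$. Since $\mu_k^{1/3}=\mu_{k+1}$, Lemma 1(a) and Jensen's inequality prove (14) at order $k+1$.

Finally, Lemma 3 gives $\epsilon^*\le\rho_kN^{o(1)}$. In both schemes this is at most $N^{-c}\mu_{k+1}$. So (9) proves (15). ∎

## VI. Results: scaling of the error with $N$

Brackets denote exact Gibbs averages.

**Theorem.** *Let $\tanh\beta=1/2$ and $H=h/N$, with $h\to\infty$ and $h=N^{o(1)}$. Fix $k$. With probability tending to one over $G$, the following statements hold for all the choices allowed in Sec. II B.*

1. *BP converges to a unique fixed point from every initial condition.*
2. *For BP, for full CA[$k$], and for truncated CA[$k$] with $k\ge2$,*
$$\frac1N\sum_v\big|M(v)-\langle\sigma_v\rangle\big|=\big(\tfrac32+o(1)\big)\,|A_k|\,h^{p_k}\mu_k.$$
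*For truncated CA[1] this error is at most $N^{-1/2+o(1)}$.*
3. *On all but $o(N)$ links, the error in $\langle\sigma_i\sigma_j\rangle$ is:*
   * *at most $N^{-1/2+o(1)}$ for BP;*
   * *$N^{-1/3+o(1)}$ for truncated CA[1];*
   * *$\mu_k^2N^{o(1)}$ for full CA[$k$] with $k\ge1$ and for truncated CA[$k$] with $k\ge2$.*

*Proof.* Part 1 was shown after Lemma 1.

**Exact values.** We use two classical inequalities for ferromagnets.

* The GHS inequality [5] says that magnetizations are concave, and connected pair correlations are nonincreasing, in $H\ge0$.
* Fisher's inequality [6] bounds the zero-field correlation $\langle\sigma_i\sigma_j\rangle_0$ by the sum of $t^{\rm length}$ over self-avoiding paths from $i$ to $j$.

In the pairing model, a self-avoiding walk of $n$ steps leaves an unpaired half-edge at each of its $n-1$ interior vertices. So for $n\ge2$ a walk is self-avoiding for $n$ steps with probability at most $e^{-(n-2)^2/(6N)}$. These probabilities sum to $O(\sqrt N)$. There are $3\cdot2^{n-1}$ walks of length $n$ from $v$, each of weight $2^{-n}$. Hence
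$$0\le\langle\sigma_v\rangle\le H\sum_j\langle\sigma_v\sigma_j\rangle_0,$$
and the right side has expectation $O(hN^{-1/2})$.

For a link $ij$, let $g\ge0$ be the correlation of $\sigma_i$ and $\sigma_j$ when the link is deleted. Then
$$\langle\sigma_i\sigma_j\rangle=\frac{t+g}{1+tg}\in[t,t+g].$$
By the GHS and Griffiths inequalities, $g$ is at most its zero-field value plus $\langle\sigma_i\rangle$. The zero-field value has expectation $O(N^{-1/2})$, because the last step of a self-avoiding walk reaches $j$ with probability $O(1/N)$.

By Markov's inequality, the averages of $\langle\sigma_v\rangle$ and of $\langle\sigma_i\sigma_j\rangle-\frac12$ are at most $N^{-1/2+o(1)}$ with high probability.

**Magnetizations.** Put $m=m_k(0)$. By (6), the average of $|M(v)-\frac32m|$ is at most a constant times
$$\|x-m\|+H+|m|^3+\frac1N\sum_v\epsilon_v.$$
Its expectation is at most $N^{-c}\mu_k$. This follows from (14) and Lemma 3, with Lemma A(i) in place of Lemma 3 for truncated CA[1]. Markov's inequality, (13) and the exact values prove part 2.

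**Links.** Let $Q_{jl}=M_j^{(i)}M_l^{(i)}+C_{jl}^{(i)}$. Equation (3) estimates $\langle\sigma_i\sigma_j\rangle$ by
$$\frac{t+t(Q_{jl}+Q_{jl'})+t^3Q_{ll'}}{1+t^2(Q_{jl}+Q_{jl'}+Q_{ll'})}+O(H)=\frac12+\frac38(Q_{jl}+Q_{jl'})+O\big(H+\max Q^2\big).$$

At all but $o(N)$ vertices, the incoming messages equal $(1+o(1))m$. For chain-rule orders, (15) shows that the cumulants are at most $\mu_{k-1}N^{o(1)}=\mu_k^3N^{o(1)}$ at all but $o(N)$ vertices. So for these orders, and for BP, the estimate is $\frac12+(\frac34+o(1))m^2$.

For truncated CA[1] the cumulants dominate. By (A5) the estimate is $\frac12+(1+o(1))\lambda(0)$, and $\lambda(0)=N^{-1/3+o(1)}$. Comparing with the exact values proves part 3. ∎

## VII. Discussion

The theorem shows that convergence and accuracy of BP are not enough for the hierarchy to improve on it. Small correction terms are not enough either, since the cumulants inserted in (2) vanish on average as a power of $N$. At every even order $k\ge2$, the estimated magnetization points against the field at almost every site.

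A better update scheme cannot repair this. Any scheme that solves (2) in the physical range, at each call, returns the errors above.

The result concerns the critical temperature, a field in the stated range, and fixed $k$. It says nothing against the expectations of [3] at fixed $\beta<\beta_c$, where their experiments support them. We have treated the clamping construction only, and not the variant that uses response propagation.

## VIII. Relation with other approaches

Loop expansions around the Bethe solution were developed in [2, 7, 8, 9]. It is known that such expansions lose control near a mean-field critical point, and [2] derives the Ginzburg criterion on lattices in this way. That criterion indicates where perturbation theory ends. The theorem above determines what the self-consistent algorithm returns beyond that point. Cluster corrections to BP, and their limitations near criticality, are studied in [10].

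Mooij and Kappen [11] use a related correction, which holds the cavity interactions fixed instead of the cumulants. In their experiments one correction roughly squares the error. It would be interesting to know whether their scheme also takes cube roots at $\beta_c$.

Convergence of BP for ferromagnets, including critical ones, is analyzed by Koehler [12]. The exact critical magnetization on sparse random graphs is studied by Prodromidis and Sly [13]; we needed only an elementary upper bound.

Equation (1) is the Dyson–Schwinger equation of a zero-dimensional quartic integral. Other closures of such equations are known to behave badly [14]. The proof of Lemma 1(a) uses the standard $L^1$ contraction of monotone conservative maps [15], strengthened by the cubic term.

## Appendix A: The truncated CA[1]

Here $C_3=0$, so the term $3C_2m$ in (1) determines the solution. Call a cycle *short* if its length is at most $\ell$.

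**Lemma A.** *On a good graph, every solution of truncated CA[1] has the following properties.*

* *(i) $\kappa_i\lesssim N^{-1/3}+\gamma_i$. Moreover $C_{jl}^{(i)}\lesssim\xi$, unless the path $j,i,l$ lies on a short cycle.*
* *(ii) In every system, $\|x\|\le N^{-1/3+o(1)}$.*
* *(iii) In every generic system, $\|x-m_1(q)\|\le N^{-2/3-c}$.*

### 1. Proof of (i)

Remove $i$, and compare the BP solutions with and without the clamp at $j$. In the clamped system, the unclamped solution has a nonzero residual only on the edges leaving $j$.

By Lemma 1(a) and (c), $|M_l^\pm-M_l|$ is at most a constant times $N^{-1/3}$ plus the probability that a walk from $l$ reaches $j$ without visiting $i$. This probability is $O(\gamma_i)$. If $j,i,l$ is not on a short cycle, it is $O(\xi)$ by (5). Now use (4).

### 2. Proof of (ii)

For an edge $e=(j\to i)$ with free ends, set
$$\lambda_e=\tfrac14\big(C_{ab}^{(j)}+C_{jl}^{(i)}+C_{jl'}^{(i)}\big)\ge0,$$
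and set $\lambda_e=0$ on other edges. Put $\kappa_e=\kappa_i+\kappa_j$ and $\gamma_e=\gamma_i+\gamma_j$. Let $\Delta_e$ be the largest $|x_f-\bar x|$ over the edges $f$ entering $i$ or $j$.

Expanding (2), with $X=X_i+X_j$, gives
$$r_e=-\tfrac14\Big[C_{ab}^{(j)}(Bx)_e+C_{jl}^{(i)}x_{l'\to i}+C_{jl'}^{(i)}x_{l\to i}\Big]+O\big(\kappa_e(X^2+\kappa_eX+H)\big).$$

Let $\delta=\|x-\bar x\|$, and let $\Omega$ be the mean of $\gamma_e(\Delta_e+|\bar x|+H)$. By (G3), $\Omega\lesssim T^3/N$. Part (i) gives
$$\|r+\lambda_\bullet\bar x\|\lesssim N^{-1/3}\big(\delta+\bar x^2+N^{-1/3}|\bar x|+H\big)+\Omega. \tag{A1}$$

Apply Lemma 1(b) with $x'=0$, and use (A1) and $\|\lambda_\bullet\|\lesssim N^{-1/3}$. After absorbing the term $TN^{-1/3}\delta$ into the left side,
$$\delta\le N^{o(1)}\big(N^{-1/3}|\bar x|+N^{-1}\big). \tag{A2}$$

Now apply Lemma 1(a) with $x'=0$. Since $\lambda_e\ge0$, we have $-s_e\lambda_e\bar x\le\lambda_e|x_e-\bar x|$. Together with (A1) and (A2), this gives
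$$|\bar x|^3\le N^{o(1)}\big(N^{-1/3}\bar x^2+N^{-2/3}|\bar x|+N^{-1}\big).$$
Hence $|\bar x|\le N^{-1/3+o(1)}$, and (A2) finishes the proof.

### 3. Short cycles

Let the system be generic. We must rule out solutions that are large near a short cycle.

Since $C_{ab}^{(j)}\ge0$, the first fraction in (2) has modulus at most $\tanh(H+|(Bx)_e|)$. Therefore
$$|x_{j\to i}|\le(B|x|)_{j\to i}+O\big(H+C_{jl}^{(i)}|x_{l'\to i}|+C_{jl'}^{(i)}|x_{l\to i}|\big).$$

A *spoke* is an edge entering a short cycle from outside it. Let $W$ be the largest $|x_e|$ on spokes. By (i), the error term above is $O(\xi+W)$ on edges of short cycles and $O(\xi)$ elsewhere. Iterating as in Lemma 1(c), and using (ii),
$$|x_e|\lesssim T\xi+\mathbf E(\text{visits to }D)+W\,\mathbf E(\text{steps along short cycles}). \tag{A3}$$

Call a vertex *special* if its ball of radius $\ell$ is not a tree. There are at most $T4^\ell$ special vertices, and they include all vertices of short cycles. Genericity puts them at distance at least $7\ell-1$ from $D$.

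By (G2), the walk from a spoke moves away from its cycle and uses no edge of a short cycle for $4\ell$ steps. By (5), both expectations in (A3) are then $O(T^24^\ell2^{-4\ell})=O(\xi^2)$. Hence $W\lesssim T\xi$.

Applying (A3) again gives $|x_e|\lesssim T^2\xi$ on every edge entering a special vertex or a neighbor of one. At non-special vertices $\gamma_i\lesssim\xi$, by (5). It follows that
$$\Omega\lesssim\xi\delta+T^5\xi/N. \tag{A4}$$

### 4. Proof of (iii)

By (G3), all calls at $i$ are generic, except for a fraction $N^{-11/15+o(1)}$ of the vertices $i$. For a generic call, apply (16) and Lemma 1(c). The output differs from $m_0(q')$ by at most a constant times
$$N^{-1/3-c}+\gamma_i+\mathbf P(\text{a walk from }i\text{ meets }D\text{ within }T+1\text{ steps}).$$
The last term has average $O(T/N)$ over $i$, since $B$ is doubly stochastic.

Formula (4) equals $\frac12(M_l^+-M_l^-)+O(Y_i^2)$. Writing $\lambda=\lambda(q)$, we obtain
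$$\frac1N\sum_i\max_{j,l}\Big|C_{jl}^{(i)}-\tfrac43\lambda\Big|\le N^{-1/3-c}. \tag{A5}$$
In particular $\|\lambda_\bullet-\lambda\|\le N^{-1/3-c}$.

Take $m=m_1(q)$, and let $x'$ be given by Lemma 4. By (12), $\|r'+\lambda m\|\le N^{-1-c}$. Combining this with (ii), (A1), (A2), (A4) and (A5) gives
$$u=r-r'=-\lambda(\bar x-m)+\eta,\qquad\|\eta\|\le N^{-c}\big(\lambda|\bar x|+N^{-1}\big).$$

For $d=x-x'$ and its signs $s$, we have pointwise
$$s_e(\bar x-m)\ge|\bar x-m|-2\,|d_e-(\bar x-m)|.$$
Lemma 1(a) says that $\overline{su}\ge0$. Therefore
$$\lambda|\bar x-m|\le\|\eta\|+2\lambda\big(\delta+\|x'-m\|\big).$$

Since $\lambda=N^{-1/3+o(1)}$, this and (A2) give $|\bar x-m|\le N^{-c}(|\bar x|+N^{-2/3})$. As $m=N^{-2/3+o(1)}$, it follows that $|\bar x-m|\le N^{-2/3-c}$. One more use of (A2) proves (iii). ∎

## References

[1] J. S. Yedidia, W. T. Freeman and Y. Weiss, IEEE Trans. Inf. Theory **51**, 2282 (2005).

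[2] A. Montanari and T. Rizzo, *How to compute loop corrections to Bethe approximation*, J. Stat. Mech. P10011 (2005).

[3] T. Rizzo, B. Wemmenhove and H. J. Kappen, *On cavity approximations for graphical models*, arXiv:cond-mat/0608312.

[4] E. Lubetzky and A. Sly, *Cutoff phenomena for random walks on random regular graphs*, Duke Math. J. **153**, 475 (2010).

[5] R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. **11**, 790 (1970).

[6] M. E. Fisher, Phys. Rev. **162**, 480 (1967).

[7] G. Parisi and F. Slanina, J. Stat. Mech. L02003 (2006).

[8] M. Chertkov and V. Y. Chernyak, J. Stat. Mech. P06009 (2006).

[9] A. Altieri et al., *Loop expansion around the Bethe approximation through the M-layer construction*, arXiv:1707.08499.

[10] S. Midha and Y. F. Zhang, arXiv:2510.02290; S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, arXiv:2604.03228.

[11] J. Mooij and B. Kappen, *Loop corrections for approximate inference*, arXiv:cs/0612030.

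[12] F. Koehler, *Fast convergence of belief propagation to global optima: beyond correlation decay*, arXiv:1905.09992.

[13] K.-I. Prodromidis and A. Sly, *Distribution of the magnetization of the critical Ising model on sparse random graphs*, arXiv:2603.28702.

[14] C. M. Bender, C. Karapoulitidis and S. P. Klevansky, *Underdetermined Dyson–Schwinger equations*, Phys. Rev. Lett. **130**, 101602 (2023).

[15] M. G. Crandall and L. Tartar, Proc. Amer. Math. Soc. **78**, 385 (1980).
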